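# Learning treatment effects with few exceptions to the order of need

Claude

*Autonomous unpublished manuscript*

## Abstract

Public agencies often promise to serve applicants in order of need. Wilder and Welle showed how to evaluate such a program with a lottery that gives up little expected targeting utility. The realized allocation, however, departs from the order of need for a constant fraction of applicants. We determine how far these exceptions can be reduced. In our model, applicants arrive in many independent cohorts of $m$ ranked people, and constraints hold in expectation. Outcomes have variance at most one and include shocks that may be arbitrarily correlated within a cohort but do not alter treatment effects. With $k$ exceptions per cohort and any fixed utility target below the maximum, the minimax variance per cohort for the average treatment effect is $\Theta(1/(k+\log^2 m))$, over all adaptive designs and all estimators. We find the exact leading constant as $m\to\infty$ in every regime. For example, if $k=o(m)$ and the budget and utility constraints permit a uniformly random cutoff, the variance is asymptotic to $(\sqrt k+\pi^{-1}\log m)^{-2}$. Independent lotteries are asymptotically optimal when $k\gg\log^2m$ and lose an unbounded factor when $k\ll\log^2m$. The same minimax rate holds for binary outcomes in the limit of small effects.

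## 1 Introduction

Agencies that ration housing, cash or care commonly rank applicants by need and work down the list. This practice is easy to defend, because anyone who is turned away can be told that everyone who was served needed help more. It is hard to evaluate for the same reason. Wilder and Welle [2025] propose to treat each person independently, with a probability that depends on need. They choose these probabilities to minimize the variance of the estimated average treatment effect (ATE), subject to a budget and a floor on expected targeting utility. On county data, they find that most of the utility can be kept at a modest cost in sample size.

This guarantee concerns probabilities. Once the lottery is drawn, some people are refused while less needy applicants are served, which can conflict with a program's mandate [Lee et al., 2026]. We count the *exceptions* in an allocation as the smallest number of decisions that must be reversed to restore the order of need. Can the frontier of Wilder and Welle be reached with fewer exceptions? If not, how much precision does each exception buy?

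If outcomes are independent across people, no exceptions are needed, since the agency can move its cutoff from one cohort to the next. But a main attraction of a lottery is that its guarantee does not rest on such an assumption. People assessed at the same site or in the same month share unobserved conditions, and these may affect different parts of the ranking differently. We therefore allow arbitrarily correlated shocks within a cohort, provided that they shift both potential outcomes equally. This leaves the worst-case variance of every independent lottery unchanged, so the frontier of Wilder and Welle remains the benchmark.

In this model we determine the tradeoff between utility, variance and exceptions, asymptotically in the number and size of cohorts. A cohort of $m$ people with $k$ exceptions is worth on the order of $k+\log^2m$ experimental subjects. Any design that comes within a constant factor of the original frontier must therefore make $\Omega(m)$ exceptions. On the other hand, a random cutoff supplies information of order $\log^2m$ with no exceptions at all. The two kinds of randomization reinforce each other: the square roots of their information add.

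Section 2 reviews related work. Section 3 sets up the model and extends the objective of Wilder and Welle to correlated lotteries. Section 4 states the lower bounds and the matching frontiers. All proofs are in the appendix.

## 2 Related work

Our starting point is the design of experiments that favor people in need. Besides Wilder and Welle [2025], this includes tie-breaker designs [Owen and Varian, 2020] and their variants with monotone treatment probabilities [Li and Owen, 2022]. Lee et al. [2026] randomize applicants into priority queues and show, for iid applicants, that the usual efficiency bound remains a suitable objective. These formulations do not bound the number of realized departures from the order of need. Armstrong [2022] proves that adaptive designs cannot beat the optimized efficiency bound for iid units under additive cost constraints. Like him, we build least favorable models from Lagrange multipliers. Our constraint on exceptions is not additive across people, and our outcomes are dependent.

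A second line of work studies estimation for worst-case data. Aronow and Lopatto [2026] and Hull [2026] prove minimax properties of independent randomization for bounded outcomes. Chen et al. [2020] use semidefinite programming to approximate the best linear estimator for a given sampling distribution. Our Proposition 1 is in the same spirit, and is exact among all estimators in our model. Drucker [2013] and Qiao and Valiant [2019] show that the mean of a bounded sequence just after a random position can be predicted with squared error $\Theta(1/\log m)$. This is the closest precedent we know for learning from a random cutoff without smoothness, although the target and the rate differ. Varying cutoffs are also used under smoothness assumptions [Bertanha, 2020]. With time in place of rank, they are staggered rollouts [Xiong et al., 2019; Roth and Sant'Anna, 2021].

Finally, our lower bounds borrow from differential privacy. The shock in Lemma 2 is the noise of the square-root counting mechanism of Fichtenberger et al. [2023]. The constant $\pi^{-1}\log m$ is the leading term of the factorization norm of the triangular all-ones matrix [Mathias, 1993]. For a constant effect, no exceptions and no other constraints, our problem is essentially the known duality between that norm and weighted trace norms (see Matoušek et al. [2020]). Our contribution is the exact tradeoff for every number of exceptions, with heterogeneous effects and a targeting constraint.

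## 3 Methods

A policymaker serves $T$ cohorts of $m$ people each, numbered from most to least needy. Need is described by a nonincreasing function $u:[0,1]\to[0,1]$. Let $U(s)=\int_0^su$. Treating person $i$ yields utility $u_i=m\,(U(i/m)-U((i-1)/m))$. We fix a budget $b\in(0,1)$ and a utility target $c<U(b)$, where $U(b)$ is the utility of pure need-based targeting. Unmarked integrals are over $[0,1]$, and logarithms are natural.

### 3.1 Formalization of exceptions and estimation error

Cohorts are iid. Within a cohort, the potential outcomes are
$$Y_i(z)=\mu_i(z)+S_i+\varepsilon_i(z),\qquad z\in\{0,1\}.$$
The means $\mu_i(z)\in[-1,1]$ are arbitrary, so effects may vary freely with need. The shock $S\in\mathbb R^m$ has mean zero and an arbitrary joint distribution. The pairs $(\varepsilon_i(0),\varepsilon_i(1))$ have mean zero and are independent of each other and of $S$. We assume $\operatorname{Var}(Y_i(z))\le1$. The estimand is
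$$\tau=\frac1m\sum_i(\mu_i(1)-\mu_i(0)).$$
With $S=0$, this is the default bounded-variance model of Wilder and Welle, with rank as the covariate. Some restriction on how shocks alter effects is necessary. Under a cohort-wide random effect, even a randomized trial has constant variance per cohort.

Let $\mathbf 1_j$ be the allocation that treats exactly the first $j$ people. The number of exceptions in $z\in\{0,1\}^m$ is
$$d(z)=\min_{0\le j\le m}\|z-\mathbf 1_j\|_1 .$$
At least $d(z)$ people are refused while someone ranked below them is served. Our lower bounds therefore also apply when $k$ limits the number of people passed over.

A design chooses each cohort's allocation $Z$ using independent randomness and all data from earlier cohorts. For $0\le k\le m$, it is feasible if
$$\mathbb E\Big[\frac1m\sum_iZ_i\Big]\le b,\qquad \mathbb E\Big[\frac1m\sum_iu_iZ_i\Big]\ge c,\qquad \mathbb E[d(Z)]\le k \tag{1}$$
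on average over cohorts, under every distribution in the model. The minimax variance per cohort is
$$\mathbb V_m(k)=\limsup_{T\to\infty}\ T\cdot\inf_{\text{feasible design},\ \hat\tau}\ \sup_{\mathbb P}\ \mathbb E(\hat\tau-\tau)^2 .$$

**Example 1.** Suppose it were known that $S=0$, and take probabilities $p_1\ge\dots\ge p_m$ in $(0,1)$. Draw one uniform number per cohort and treat everyone whose $p_i$ exceeds it. This makes no exceptions. The residuals $Y_i-\mu_i(Z_i)$ are independent given $Z$, so the augmented inverse-propensity estimator has the same asymptotic variance as under independent assignment. Exceptions are thus the price of robustness to shared shocks.

### 3.2 An efficiency bound for correlated lotteries

A *lottery* is a fixed distribution of $Z$, used independently in every cohort. It is an *independent lottery* if the coordinates of $Z$ are independent. Write $p=\mathbb E[Z]$ and $M=\operatorname{Cov}(Z)$.

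**Proposition 1.** *If $M$ is positive definite, the minimax variance per cohort of the lottery, over all estimators, is*
$$\mathbb V(M)=\min_O\ \frac1{m^2}\sum_i\frac1{(OM^{1/2})_{ii}^2},$$
*where $O$ ranges over matrices of operator norm at most one for which $OM^{1/2}$ has positive diagonal. In particular,*
$$\frac1{m^2}\sum_i\frac1{p_i(1-p_i)}\ \le\ \mathbb V(M)\ \le\ \frac1{m^2}\sum_i\frac1{(M^{1/2})_{ii}^2}. \tag{2}$$

For an independent lottery, both sides of (2) equal the objective of Wilder and Welle divided by $m$. For a correlated lottery, the upper bound is attained by an unbiased estimator. It replaces inverse-propensity weights by rescaled entries of $M^{-1/2}(Z-p)$.

### 3.3 Randomizing the cutoff

Our construction takes two continuous positive probability densities $g$ and $f$ on $[0,1]$. It draws a cutoff $J\in\{0,\dots,m\}$ with probabilities proportional to $g(j/m)$ and starts from $\mathbf 1_J$. It then reverses each person's decision independently with probability $q_i\propto f(i/m)$, where $\sum_iq_i=k$. Thus $g$ locates the cutoff and $f$ locates the exceptions. The design uses no outcome data.

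## 4 Results

Our bounds involve the quantity
$$L=\sum_{j=0}^{m-1}\Big(4^{-j}\binom{2j}{j}\Big)^2=\frac{\log m}{\pi}+O(1).$$
By Wallis's inequality, $L\le1+(1+\log m)/\pi$.

### 4.1 A lower bound for every design

**Proposition 2.** *For all $m$ and $k$, we have $\mathbb V_m(k)\ge(L+\sqrt k)^{-2}$.*

To interpret this, take $m=1000$ and $b=0.3$, so that $L<3.52$. A trial that treats each person with probability $b$ has variance $1/210$ per cohort. A design with no exceptions needs more than 16 times as many cohorts. Any design within a factor of two of the trial must make at least 45 exceptions per cohort on average, whatever its utility.

### 4.2 The frontier with few exceptions

For $\alpha\in[0,1]$, define
$$F(\alpha)=\inf_{g,f}\ \int\frac{1}{\big(\alpha\sqrt g+(1-\alpha)\sqrt f\big)^2}\quad\text{subject to}\quad\int s\,g(s)\,ds\le b,\quad\int Ug\ge c, \tag{3}$$
where $g$ and $f$ are continuous positive probability densities. This is a convex program.

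**Proposition 3.** *Let $m\to\infty$ with $k=o(m)$ and $L/(L+\sqrt k)\to\alpha$. Then*
$$\mathbb V_m(k)=\frac{F(\alpha)+o(1)}{(L+\sqrt k)^2},$$
*and the designs of Section 3.3 attain this value. Moreover, $1=F(0)\le F(\alpha)\le F(1)<\infty$.*

Square roots add because nature must divide a fixed amount of variance between two tasks. Hiding a step at the cutoff takes noise spread over all scales of the ranking. Hiding isolated exceptions takes noise at the finest scale. Variance spent on one task does little for the other.

**Example 2.** Let $u(s)=1-s$, $b=1/2$ and $c=1/3$, which is $8/9$ of the best possible utility. Uniform densities are feasible in (3), so $F\equiv1$. For every $k=o(m)$,
$$\mathbb V_m(k)\sim\big(\sqrt k+\pi^{-1}\log m\big)^{-2}.$$
Proposition 2 is therefore asymptotically sharp. When $k\sim L^2$, combining a random cutoff with independent exceptions gives four times the precision of either alone.

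### 4.3 The frontier with many exceptions

For $\kappa>0$, define
$$G(\kappa)=\inf_{p:[0,1]\to(0,1)}\ \int\frac1{p(1-p)}\quad\text{subject to}\quad\int p\le b,\quad\int up\ge c,\quad\int\min\{p,1-p\}\le\kappa .$$

**Proposition 4.** *Let $m\to\infty$ with $k/m\to\kappa>0$. Then $m\,\mathbb V_m(k)\to G(\kappa)<\infty$, and independent lotteries attain this limit.*

When $\kappa\ge b$, the last constraint is redundant. Then $G$ is the frontier of Wilder and Welle for their default variance model, without their numerical floor on probabilities. For smaller $\kappa$, adding one constraint to their program gives the limit for all correlated and adaptive designs.

Passing to subsequences, Propositions 3 and 4 show that
$$\mathbb V_m(k)=\Theta\big(1/(k+\log^2m)\big)$$
for large $m$, uniformly over $0\le k\le m$. The constants depend only on $u$, $b$ and $c$.

### 4.4 When independent lotteries suffice

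**Proposition 5.** *Every independent lottery with $\mathbb E[d(Z)]\le k$ has minimax variance at least $(4+\sqrt k)^{-2}$. As $m\to\infty$, the ratio of the best variance among feasible independent lotteries to $\mathbb V_m(k)$ tends to infinity if $k/\log^2m\to0$. It tends to one if $k/\log^2m\to\infty$.*

The policy class of Wilder and Welle can therefore be improved by an unbounded factor, but only when exceptions are very scarce.

### 4.5 Binary outcomes

The applications of Wilder and Welle have binary outcomes, for which additive shocks are unnatural. Consider instead all joint distributions of a cohort's binary potential outcomes such that $\Pr(Y_i(1)\ne Y_i(0))\le\rho$ for each $i$. Let $\mathbb V_m^{\rm bin}(k)$ be the limit as $\rho\downarrow0$ of the minimax variance per cohort in this class.

**Proposition 6.** *For all $m$ and $k$,*
$$\mathbb V_m^{\rm bin}(k)\ge\frac1{(L+\sqrt k)(2\pi L+4\sqrt k)}.$$
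*As $m\to\infty$, every limit point of $\mathbb V_m^{\rm bin}(k)/\mathbb V_m(k)$ lies in $[\frac1{2\pi},\frac14]$. The ratio tends to $\frac14$ if $k/\log^2m\to\infty$.*

## 5 Discussion

Wilder and Welle showed that evaluation can be cheap in expected utility. Our results identify a cost that optimization cannot remove. If an evaluation must withstand arbitrary shared shocks, its effective sample size per cohort is proportional to the number of exceptions, apart from a term of order $\log^2m$. A policymaker who caps exceptions has also capped what can be learned.

Our model has limits that matter in practice. A random cutoff requires moving resources between cohorts, and an agency that cannot do so faces our lower bounds without access to that construction. The upper bound in Proposition 3 is asymptotic, and its logarithmic error terms vanish slowly. The least favorable shocks are rough at every scale, so credible smoothness assumptions could reduce the need for exceptions. Finally, for binary outcomes with $k=O(\log^2m)$, we have determined the constant only to within a factor of $\pi/2$.

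## A Proofs

We write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$, use $\circ$ for the entrywise product, and let $\bar h=\frac1m\sum_ih_i$. The $i$th basis vector is $e_i$.

**Lemma 1.** *Let $\Sigma_1,\Sigma_2$ be positive definite, with $\Sigma_2$ diagonal and $(\Sigma_1+\Sigma_2)_{ii}\le1$. Let $h\in(0,\infty)^m$ and $p\in\mathbb R^m$, and split $h\circ(z-p)=\xi(z)+\zeta(z)$. Suppose that*
$$\mathbb E\|\xi(Z)\|^2_{\Sigma_1}\le I_1,\qquad\mathbb E\|\zeta(Z)\|^2_{\Sigma_2}\le I_2$$
*for every distribution of $Z$ satisfying (1). Then*
$$\mathbb V_m(k)\ge\frac{\bar h^2}{I_1+I_2},\qquad\mathbb V^{\rm bin}_m(k)\ge\frac{\bar h^2}{2\pi I_1+4I_2}.$$
*If $\zeta(Z)=0$ almost surely, we may take $\Sigma_2=0$ and $I_2=0$. The same bounds apply to a fixed lottery if the hypotheses hold for that lottery.*

*Proof.* Take $S\sim N(0,\Sigma_1)$, $\varepsilon(0)=\varepsilon(1)\sim N(0,\Sigma_2)$ and $\mu_i(z)=\theta h_i(z-p_i)$, where $|\theta|\le\theta_0$ and $\theta_0$ is small. Then $\tau(\theta)=\theta\bar h$. In each cohort, also reveal $S'=S+\theta\xi(Z)$ to the estimator. The observed outcome vector is $Y=S'+\theta\zeta(Z)+\varepsilon$.

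Given the past and $Z$, the Fisher information in $S'$ is $\|\xi(Z)\|^2_{\Sigma_1}$. The further information in $Y$ is $\|\zeta(Z)\|^2_{\Sigma_2}$, or zero if $Y=S'$. The assignment rule does not involve $\theta$. The average over cohorts of the distributions of $Z$ satisfies (1), so the total information obeys $\mathcal I(\theta)\le T(I_1+I_2)$.

Take a smooth prior density vanishing at $\pm\theta_0$, with finite Fisher information $\mathcal I_0$. The van Trees inequality [Gill and Levit, 1995] states that every estimator has Bayes risk at least
$$\frac{(\mathbb E\,\tau'(\theta))^2}{\mathbb E\,\mathcal I(\theta)+\mathcal I_0}.$$
Multiplying by $T$ and letting $T\to\infty$ proves the first bound.

For the second, replace each potential outcome by the indicator that it is positive. A person's two indicators differ with probability $O(\theta_0)$, which is at most $\rho$ for small $\theta_0$. The underlying variances are at most one, so $\tau'(0)\ge\bar h/\sqrt{2\pi}$.

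If $\Sigma_2=0$, the observed bits are functions of $S'$. Otherwise they are independent probit observations given $S'$ and $Z$. Each retains a fraction $\varphi(x)^2/(\Phi(x)(1-\Phi(x)))$ of the Gaussian information, for some $x$. This fraction is at most $2/\pi$: comparing the Gaussian measure of a square with that of its circumscribed disk gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. Hence $\mathcal I(\theta)\le T(I_1+2I_2/\pi)$. Apply van Trees, let $T\to\infty$, and then let $\theta_0\to0$. ∎

**Proof of Proposition 1.** Fix an admissible $O$. Put $x_i=(OM^{1/2})_{ii}$ and $D=\operatorname{diag}(1/(mx_i))$, and define weights
$$\omega=DOM^{-1/2}(Z-p).$$
They satisfy $\mathbb E[\omega]=0$, $\mathbb E[\omega_iZ_i]=1/m$ and $\mathbb E[\omega\omega^\top]\preceq D^2$.

Use the first $\lceil\sqrt T\rceil$ cohorts to form inverse-propensity estimates $\hat\mu_i(z)$. Since $0<p_i<1$, their mean squared errors vanish uniformly over the model. Over the remaining cohorts, average
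$$\psi=\frac1m\sum_i\big(\hat\mu_i(1)-\hat\mu_i(0)\big)+\sum_i\omega_i\big(Y_i-\hat\mu_i(Z_i)\big).$$
Given $\hat\mu$, these terms are iid with mean $\tau$. Moreover, $\psi-\tau$ equals $\sum_i\omega_i(S_i+\varepsilon_i(Z_i))$ plus a term of size $O(\|\hat\mu-\mu\|)$. The first part has second moment
$$\mathbb E(\omega^\top S)^2+\sum_i\mathbb E[\omega_i^2\varepsilon_i(Z_i)^2]\le\sum_iD_{ii}^2\operatorname{Var}(S_i)+\sum_iD_{ii}^2(1-\operatorname{Var}(S_i))=\frac1{m^2}\sum_ix_i^{-2}.$$
This proves the upper bound.

For the lower bound, let $O$ be a minimizer, which exists by compactness, and put $X=\operatorname{diag}(x)$. First-order optimality says that $O$ maximizes $\operatorname{tr}(O'M^{1/2}X^{-3})$ over all $O'$ of norm at most one. The matrix $M^{1/2}X^{-3}$ is invertible, so its polar decomposition gives
$$OM^{1/2}X^{-3}=K,\qquad K:=(X^{-3}MX^{-3})^{1/2}.$$
In particular, $K_{ii}=x_i^{-2}$. Apply Lemma 1 with $\Sigma_1=XKX$, $\Sigma_2=0$ and $h_i=x_i^{-2}$. The diagonal of $\Sigma_1$ is one, and
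$$\mathbb E\|h\circ(Z-p)\|_{\Sigma_1}^2=\operatorname{tr}(K^{-1}X^{-3}MX^{-3})=\operatorname{tr}K=m\bar h .$$
The resulting bound is $\bar h/m=m^{-2}\sum_ix_i^{-2}$.

Finally, (2) follows from $(OM^{1/2})_{ii}\le\|M^{1/2}e_i\|=\sqrt{p_i(1-p_i)}$ and from the choice $O=I$. ∎

We next construct a shock that hides every allocation that follows the order of need.

**Lemma 2.** *There is a positive definite $W$ with $W_{ii}\le1$ and $\|\mathbf 1_j\|_W\le L$ for all $j$. If $|a_{i+1}-a_i|\le\Lambda/m$ for all $i$, then for $j\ge1$,*
$$\|a\circ\mathbf 1_j\|_W\le L|a_j|+2\Lambda\sqrt L .$$

*Proof.* Let $r_j=4^{-j}\binom{2j}j$, and let $R$ be upper triangular with $R_{il}=r_{l-i}$. Since $\sum_jr_jx^j=(1-x)^{-1/2}$, we have $R^2e_j=\mathbf 1_j$. Every row and column of $R$ has squared norm at most $L$. Set $W=RR^\top/L$. Then $W_{ii}\le1$ and $\|x\|_W=\sqrt L\,\|R^{-1}x\|$, so $\|\mathbf 1_j\|_W=\sqrt L\,\|Re_j\|\le L$.

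Summation by parts gives $a\circ\mathbf 1_j=R^2(a_je_j+\delta)$, where $\delta_l=a_l-a_{l+1}$ for $l<j$ and $\delta_l=0$ otherwise. Since $r_l\le(l+1)^{-1/2}$, each row of $R$ sums to at most $2\sqrt m$. Hence $\|R\delta\|_\infty\le2\Lambda/\sqrt m$ and $\|R\delta\|\le2\Lambda$. The triangle inequality finishes the proof. ∎

From now on, put $N=L+\sqrt k$, $\alpha_m=L/N$ and $\beta_m=\sqrt k/N$. Let $j(z)$ be an index attaining the minimum in $d(z)$.

**Lemma 3.** *Let $A:[0,1]\to(0,\infty)$ be such that $\sqrt A$ is $\Lambda$-Lipschitz, and let $B>0$. Lemma 1 applies with*
$$h_i=\Big(\frac{\alpha_m^2}{A(i/m)}+\frac{\beta_m^2}B\Big)^{-1/2},\qquad I_1=N^2\sup\mathbb E\Big(\sqrt{A(j(Z)/m)}+\frac{2\Lambda}{\sqrt L}\Big)^2,\qquad I_2=N^2B,$$
*where the supremum is over distributions satisfying (1). If $k=0$, we may take $I_2=0$.*

*Proof.* Let $H=\operatorname{diag}(h)$ and $E=\operatorname{diag}(A(i/m)^{-1/2})$. Take $p=0$ and
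$$\Sigma_1=\alpha_m^2HEWEH,\qquad\Sigma_2=\frac{\beta_m^2}BH^2,\qquad\xi(z)=h\circ\mathbf 1_{j(z)},\qquad\zeta(z)=h\circ(z-\mathbf 1_{j(z)}).$$
The diagonal of $\Sigma_1+\Sigma_2$ is at most one. We have $\|\xi(z)\|_{\Sigma_1}=\alpha_m^{-1}\|E^{-1}\mathbf 1_{j(z)}\|_W$, so Lemma 2 gives $I_1$. If $k>0$, then $\|\zeta(z)\|^2_{\Sigma_2}=N^2B\,d(z)/k$, which gives $I_2$. If $k=0$, then $\zeta(Z)=0$ almost surely. ∎

**Proof of Proposition 2.** Take $A\equiv\alpha_m$ and $B=\beta_m$ in Lemma 3, with any $B$ if $k=0$. Then $h_i=1$, $I_1=LN$ and $I_2=\sqrt k\,N$, so $I_1+I_2=N^2$. ∎

**Proof of Proposition 3.** Put $\beta=1-\alpha$. The triangle inequality in $L^2$ gives $\int(\alpha\sqrt g+\beta\sqrt f)^2\le1$, so $F(\alpha)\ge1$ by Jensen's inequality. Taking $f=1$ gives $F(0)=1$, and taking $f=g$ gives $F(\alpha)\le F(1)$. Since $c<U(b)$, a positive density concentrated just below $b$ satisfies both constraints in (3) strictly. In particular, $F(1)<\infty$.

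*Lower bound.* Relax $\int f=1$ to $\int f\le1$, which does not change (3). Regard its value as a function of the right-hand sides of the four constraints, including $\int g=1$. This function is convex, and strict feasibility makes it finite in a neighborhood of the given point. It therefore has a subgradient. This supplies $\nu\in\mathbb R$ and $\lambda_1,\lambda_2,B\ge0$ such that, with
$$A(s)=\nu+\lambda_1s-\lambda_2U(s),\qquad A_*=\nu+\lambda_1b-\lambda_2c,$$
all continuous positive functions $g,f$ satisfy
$$F(\alpha)\le\int\Big[(\alpha\sqrt g+\beta\sqrt f)^{-2}+Ag+Bf\Big]-A_*-B. \tag{4}$$
We must have $A\ge0$, since otherwise the right side is unbounded below. Increase both $\nu$ and $B$ by $\eta>0$. Now $A$ and $B$ are positive, $\sqrt A$ is Lipschitz, and (4) holds with $F(\alpha)-2\eta$ on the left. Also $A_*\ge\int Ag>0$ for any feasible $g$.

Let $h=(\alpha^2/A+\beta^2/B)^{-1/2}$ and substitute
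$$g=\alpha^2h^3/A^2,\qquad f=\beta^2h^3/B^2 .$$
If one of these is zero, approach it through positive constants. Both $(\alpha\sqrt g+\beta\sqrt f)^{-2}$ and $Ag+Bf$ equal $h$. Therefore
$$F(\alpha)-2\eta\le2\int h-(A_*+B)\le\frac{(\int h)^2}{A_*+B}. \tag{5}$$

Replacing $z$ by $\mathbf 1_{j(z)}$ changes its treated fraction and its utility by at most $d(z)/m$. Thus (1) implies
$$\mathbb E\,A(j(Z)/m)\le A_*+(\lambda_1+\lambda_2)k/m .$$
Since $k=o(m)$ and $L\to\infty$, Lemma 3 applies with $I_1+I_2\le N^2(A_*+B+o(1))$ and $\bar h\to\int h$. Lemma 1 and (5) give $\liminf N^2\mathbb V_m(k)\ge F(\alpha)-2\eta$. Let $\eta\to0$.

*Upper bound.* By convexity, strictly feasible pairs $(g,f)$ approach the infimum in (3). Fix one and use the design of Section 3.3. Uniformly in the indices,
$$g_j:=\Pr(J=j)=(1+o(1))\frac{g(j/m)}m,\qquad q_i=(1+o(1))\frac{k\,f(i/m)}m=o(1).$$
We have $\mathbb E[d(Z)]\le k$. The reversals change the expected treated fraction and utility by at most $k/m$, so the design is feasible for large $m$. Its covariance is
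$$M=\Delta M_0\Delta+Q,\qquad M_0=\operatorname{Cov}(\mathbf 1_J),\quad\Delta=\operatorname{diag}(1-2q_i),\quad Q=\operatorname{diag}(q_i(1-q_i)).$$
Here $M_0$ is positive definite because every $g_j$ is positive. By (2), it suffices to bound the diagonal of $M^{1/2}$ from below.

The spectral theorem and the Cauchy–Schwarz inequality give, for every $v\ne0$,
$$(M^{1/2})_{ii}=\frac2\pi\int_0^\infty\phi_i(y)\,dy,\qquad\phi_i(y):=\big[(I+y^2M^{-1})^{-1}\big]_{ii}\ge\frac{v_i^2}{\|v\|^2+y^2\|v\|_M^2}. \tag{6}$$
Taking $v=e_i$ and using $M\succeq Q$ yields
$$\phi_i(y)\ge\frac{Q_{ii}}{Q_{ii}+y^2}. \tag{7}$$
If $\alpha=0$, integrating (7) gives $(M^{1/2})_{ii}\ge\sqrt{Q_{ii}}$. Then $N^2\mathbb V(M)\le\int1/f+o(1)$, as required.

Assume now that $\alpha>0$, so $k=O(\log^2m)$. For $w\in\mathbb R^m$, set $w_0=w_{m+1}=0$. For every $x$,
$$x^\top w=\sum_{j=0}^m(w_j-w_{j+1})\big(x^\top\mathbf 1_j-\mathbb E[x^\top\mathbf 1_J]\big).$$
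By Cauchy–Schwarz, this implies $\|w\|^2_{M_0}\le\sum_j(w_j-w_{j+1})^2/g_j$. Taking $v=\Delta w$ in (6) and using $M\succeq\Delta M_0\Delta$, we obtain
$$\phi_i(y)\ge\frac{(1-2q_i)^2w_i^2}{\|w\|^2+y^2\sum_j(w_j-w_{j+1})^2/g_j}. \tag{8}$$

Let $n=\lceil m/\log^3m\rceil$ and consider $n\le i\le m-n$. Put $\gamma=\min_{|j-i|\le n}g_j=(1+o(1))\,g(i/m)/m$. For $0<\ell\le n/\log m$, choose
$$w_j=\big(e^{-|j-i|/\ell}-e^{-n/\ell}\big)_+ .$$
This vector vanishes when $|j-i|\ge n$ and has $w_i\ge1-1/m$. Summing geometric series gives
$$\|w\|^2\le\coth(1/\ell)\le1+\ell,\qquad\sum_j(w_j-w_{j+1})^2\le2\tanh\frac1{2\ell}\le\frac1\ell .$$
So (8) gives $\phi_i(\ell\sqrt\gamma)\ge(1-o(1))/(1+2\ell)$, uniformly in $i$ and $\ell$.

We use this bound and (7) on disjoint parts of the integral in (6). The values $y=\ell\sqrt\gamma$ with $\log^2m\le\ell\le n/\log m$ contribute at least
$$(1-o(1))\frac{\sqrt\gamma}\pi\log\frac{1+2n/\log m}{1+2\log^2m}=(1-o(1))\,L\sqrt\gamma .$$
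If $k>0$, then by (7) the values $y\le\sqrt\gamma\log^2m$ contribute at least
$$\frac2\pi\sqrt{Q_{ii}}\,\arctan\frac{\sqrt\gamma\log^2m}{\sqrt{Q_{ii}}}=(1-o(1))\sqrt{Q_{ii}},$$
because $Q_{ii}/\gamma=O(\log^2m)$. Adding the two contributions,
$$(M^{1/2})_{ii}\ge(1-o(1))\,\frac{L\sqrt{g(i/m)}+\sqrt{k\,f(i/m)}}{\sqrt m}.$$

At most $2n$ indices remain. For these, (8) with $w=e_i$ gives $\phi_i(y)\ge(1-o(1))/(1+O(m)y^2)$, so $(M^{1/2})_{ii}^{-2}=O(m)$. They add $O(n/m)=o(N^{-2})$ to the right side of (2). The other indices form a Riemann sum, and hence
$$N^2\,\mathbb V(M)\le\int(\alpha\sqrt g+\beta\sqrt f)^{-2}+o(1).$$
Taking the infimum over $(g,f)$ completes the proof. ∎

**Proof of Proposition 4.** We first write $G(\kappa)$ as a convex program:
$$G(\kappa)=\inf_{p,q}\int\frac1{q(1-q)}\quad\text{subject to}\quad0<q\le p\le1-q,\quad\int p\le b,\quad\int up\ge c,\quad\int q\le\kappa. \tag{9}$$
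In one direction, take $q=\min\{p,1-p\}$. In the other, given $(p,q)$, let $p'=1-q$ on $[0,t]$ and $p'=q$ on $(t,1]$, with $t$ chosen so that $\int p'=\int p$. Then $\min\{p',1-p'\}=q$. Also $\int up'\ge\int up$, because $(u-u(t))(p'-p)\ge0$. This proves (9).

The three integral constraints can be satisfied strictly with a finite objective. To see this, take $q$ to be a small constant and $p$ of the form $p'$, with $t$ just below $b$.

*Upper bound.* Take a strictly feasible, nearly optimal pair and form $p'$. Treat people independently, with $p_i$ equal to the average of $p'$ over $((i-1)/m,i/m]$. The expected treated fraction is $\int p'$, and the utility is within $1/m$ of $\int up'$. Comparing with $\mathbf 1_{\lfloor tm\rfloor}$ gives $\mathbb E[d(Z)]\le m\int q+1$. The lottery is therefore feasible for large $m$. By (2) and Jensen's inequality, its variance is at most $\frac1m\int1/(q(1-q))$.

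*Lower bound.* Strict feasibility gives multipliers $\lambda_1,\lambda_2,B\ge0$ for (9). Put $w=\lambda_2u-\lambda_1$ and $\Gamma=\lambda_1b-\lambda_2c+B\kappa$. Whenever $0<q\le p\le1-q$,
$$G(\kappa)\le\int\Big[\frac1{q(1-q)}+Bq-wp\Big]-\Gamma .$$
Define $q\in(0,\frac12]$ and $h$ pointwise by
$$h=\frac1{q(1-q)},\qquad h^2(1-2q)=B+|w|. \tag{10}$$
The expression $h^2(1-2q)$ decreases from $\infty$ to $0$ as $q$ runs over $(0,\frac12]$, with derivative at most $-32$. So $q$ is a well-defined Lipschitz function of $w$, and it is bounded away from zero on the range of $w$. Take $p=1-q$ where $w\ge0$ and $p=q$ elsewhere. The integrand becomes $2h-h^2q^2-w_+$. Thus
$$G(\kappa)\le2\int h-I_*,\qquad I_*:=\int(h^2q^2+w_+)+\Gamma. \tag{11}$$

Let $w_i=\lambda_2u_i-\lambda_1$, and define $q_i,h_i$ from $w_i$ by (10). For an allocation $z$ and $a\in\{0,1\}$, put
$$c_i(a)=(w_i)_+-w_ia+B\,\big|a-(\mathbf 1_{j(z)})_i\big|,\qquad\xi_i(z)=\sqrt{h_i^2q_i^2+c_i(0)} .$$
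The numbers $c_i(0)$ and $c_i(1)$ are nonnegative and sum to $h_i^2(1-2q_i)$. Hence $\xi_i\le h_i(1-q_i)$. By concavity of the square root,
$$\xi_i+\sqrt{h_i^2q_i^2+c_i(1)}\ge h_iq_i+h_i(1-q_i)=h_i .$$
So for either value of $z_i$, the remainder $\zeta(z)=h\circ z-\xi(z)$ satisfies $\zeta_i^2\le h_i^2q_i^2+c_i(z_i)$. Summing over $i$ and using (1),
$$\mathbb E\|\zeta(Z)\|^2\le\sum_i\big(h_i^2q_i^2+(w_i)_+\big)+m(\lambda_1b-\lambda_2c)+Bk=m(I_*+o(1)).$$
Feasible distributions exist, $h_iq_i\ge1$ and $c_i\ge0$, so the same calculation shows that $I_*\ge1$.

It remains to bound $\xi$. Since $h_iq_i=1/(1-q_i)\ge1$, the entry $\xi_i$ is a fixed Lipschitz function of $w_i$ and $(\mathbf 1_{j(z)})_i$. Both sequences are monotone and bounded. With $\xi_{m+1}=0$, it follows that $\sum_l|\xi_l-\xi_{l+1}|=O(1)$, uniformly in $z$ and $m$. Writing $\xi=\sum_l(\xi_l-\xi_{l+1})\mathbf 1_l$ and using Lemma 2 gives $\|\xi\|_W=O(L)$.

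Apply Lemma 1 with $p=0$, $\Sigma_1=m^{-1/2}W$ and $\Sigma_2=(1-m^{-1/2})I$. Then
$$I_1=O(L^2\sqrt m)=o(m),\qquad I_2=m(I_*+o(1)),\qquad\bar h\to\int h .$$
By (11),
$$\liminf m\,\mathbb V_m(k)\ge\frac{(\int h)^2}{I_*}\ge2\int h-I_*\ge G(\kappa).\qquad∎$$

**Proof of Proposition 5.** Consider an independent lottery. If some $p_i$ is $0$ or $1$, the ATE is not identified and the minimax variance is infinite. Otherwise let $v=\sum_ip_i(1-p_i)$. By (2) and Cauchy–Schwarz, the variance is at least $1/v$.

Put $X_j=\sum_{i\le j}(Z_i-p_i)$. For every $j$,
$$\|Z-\mathbf 1_j\|_1=\mathbb E\|Z-\mathbf 1_j\|_1+X_m-2X_j\ge v+X_m-2X_j .$$
Doob's inequality gives $\mathbb E\max_j|X_j|\le2\sqrt v$. Hence $k\ge v-4\sqrt v$, so $\sqrt v\le4+\sqrt k$. This proves the first claim. Comparing it with Proposition 3 proves the claim for $k=o(\log^2m)$.

Now let $k/\log^2m\to\infty$. By Proposition 4 and passage to subsequences, we may assume $k=o(m)$. Fix $b'<b$ with $U(b')>c$. Start from $\mathbf 1_{\lfloor b'm\rfloor}$ and reverse each decision independently with probability $k/m$. This independent lottery is feasible for large $m$ and has variance $1/(k(1-k/m))$. That matches Proposition 2 asymptotically. ∎

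**Proof of Proposition 6.** For any lottery with $M$ positive definite, take the optimal weights $\omega$ from the proof of Proposition 1. Average the unbiased statistic
$$\sum_i\omega_i\big(Y_i-\tfrac12\big)=\sum_i\omega_i\big(Y_i(0)-\tfrac12\big)+\sum_i\omega_iZ_i\big(Y_i(1)-Y_i(0)\big)$$
over cohorts. Since $\mathbb E[\omega\omega^\top]\preceq D^2$, the first sum has second moment at most $\mathbb V(M)/4$. For a fixed lottery, the second sum has second moment $O(\rho)$. Applying this to the lotteries of Propositions 3 and 4 gives $\mathbb V_m^{\rm bin}(k)\le(\frac14+o(1))\mathbb V_m(k)$.

For the lower bounds, use the second conclusion of Lemma 1 in the preceding proofs. The values $I_1=LN$ and $I_2=\sqrt k\,N$ give the stated bound for all $m$ and $k$. Since $2\pi I_1+4I_2\le2\pi(I_1+I_2)$, the proofs of Propositions 3 and 4 show that the ratio is at least $\frac1{2\pi}-o(1)$.

Finally, suppose $k/\log^2m\to\infty$. If $k=o(m)$, the bound for all $m$ and $k$ is $(1-o(1))/(4k)$, while $\mathbb V_m(k)\sim1/k$. If $k/m\to\kappa>0$, the proof of Proposition 4 has $I_1=o(I_2)$, which gives the lower bound $(G(\kappa)-o(1))/(4m)$. In both cases the ratio tends to $\frac14$, and passing to subsequences completes the proof. ∎
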